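# A Sharp Bound on False Stereotypes under Optimal Categorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who files people in a limited number of categories makes errors about individuals. We ask whether she can also be wrong about groups. In the model of Fryer and Jackson, with equally weighted binary attributes, let a minority and a majority have exactly the same distribution of traits. We show that optimal categorization can still give them different average predicted traits, and we determine how different. The Euclidean length of the gap is at most $\sqrt{s(1-s)}\le 1/2$, where $s$ measures the racial segregation of the categories. With two categories the gap is zero except at a tie. With three or more, and enough attributes, the bound is approached for every $s$ and every minority share. If the minority is small and categories and attributes are numerous, a gap arbitrarily close to $1/2$ can fall on one trait: almost everyone in both groups is skilled, yet the minority is judged to be only about half skilled.

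"For the most part we do not first see, and then define, we define first and then see." Lippmann (1922)

# 1 Introduction

A stereotype can be wrong in two ways. It can overlook differences within a group, and it can misplace the group as a whole. Social psychologists have long known that the second error occurs even when the evidence gives no ground for it. The subjects of Hamilton and Gifford (1976) rated a small group less favorably than a large one that displayed the same mix of good and bad behavior. Economists draw the same distinction. Aigner and Cain (1977) objected to the theory of Phelps (1972) that, if wages equal expected productivity, poorer information about a minority leaves its average wage unchanged.

Fryer and Jackson (2008) derive the first error from the optimal use of a limited memory.[^1] Their decision maker sorts people into a fixed number of categories so as to minimize the variation within them, and judges each person by the average of his category. In their leading example and in their result on minorities, the minority receives categories of its own. The errors about its members then cancel exactly, and a difference in averages appears only once workers adjust their investments. This paper asks whether categorization alone can open a gap between identical groups, and how large the gap can be.

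Our answer has two parts. The first is an upper bound. With equal weights on attributes, the vector of differences in average predicted traits has length at most $\sqrt{s(1-s)}$, where $s\in[0,1]$ is a standard index of segregation, applied to the decision maker's categories. The bound does not grow with the number of traits or of categories.

The second part shows that this bound cannot be improved. For every minority share and every number of categories from three upward, there are populations in which all optimal categorizations come arbitrarily close to it. We also find the largest possible gap in a single trait, taken over all minority shares and numbers of categories, as an explicit function of the weight placed on race.

Other theories produce average gaps between like groups through investment (Coate and Loury, 1993), nonlinear pay (Aigner and Cain, 1977; Chambers and Echenique, 2021), or overconfidence (Heidhues, Kőszegi and Strack, 2019). Onuchic (2023) gives a survey. The stereotypes of Bordalo et al. (2016) exaggerate real differences, and vanish when there are none. Pęski (2011) and Mohlin (2014) give statistical foundations for categorization. Computer scientists know that clustering can serve groups with unequal accuracy (Ghadiri, Samadi and Vempala, 2021), and that predictions calibrated overall need not be calibrated within groups (Hébert-Johnson et al., 2018). Closest in spirit are Eliaz, Spiegler and Weiss (2021), who find the largest false correlation that an analyst can obtain from a recursive regression model. Their analyst chooses his model in order to mislead, while our decision maker chooses hers to be as accurate as possible. We know of no earlier determination of the worst case under that constraint.

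Two examples show the mechanism.

# 2 Two Examples

**Example 1** *A Wage Gap between Identical Groups*

An employer has three categories and has met 90 white and 10 black workers. She observes race, whether a worker finished high school, and whether he finished college. Let $W_i$ and $B_i$ denote the white and black workers with $i$ diplomas.

| | No diploma | High school only | High school and college |
|---|---|---|---|
| White | 72 | 9 | 9 |
| Black | 8 | 1 | 1 |

She minimizes the sum of squared distances from category means, which is half of Fryer and Jackson's total variation. An attribute held by $a$ members of a category and lacked by $b$ contributes $ab/(a+b)$. The categorization
$$\{W_0\},\qquad \{B_0,B_1\},\qquad \{W_1,W_2,B_2\}$$
therefore costs $8/9+108/19\approx 6.57$.

This is the unique optimum. Two of the four large types $W_0,W_1,W_2,B_0$ must share a category, and any pair other than $W_1,W_2$ already costs at least $7.2$. It remains to place $B_1$ and $B_2$, at the following total costs.

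| | $B_2$ with $W_0$ | $B_2$ with $B_0$ | $B_2$ with $W_1,W_2$ |
|---|---|---|---|
| $B_1$ with $W_0$ | 9.38 | 8.25 | 7.66 |
| $B_1$ with $B_0$ | 8.35 | 7.00 | **6.57** |
| $B_1$ with $W_1,W_2$ | 8.64 | 7.46 | 6.80 |

Now let each worker be paid his predicted probability of having finished college. This is $10/19$ in the third category and zero in the others. Whites earn $2/19$ on average and blacks earn $1/19$, although one tenth of each group finished college.

The gap comes from the mixed category. A black worker needs two diplomas to enter it and a white worker needs only one. Averaging within the category then transfers credit from one group to the other.

**Example 2** *A Large Gap on a Knife Edge*

Let there be two categories, and replace the diplomas by a numerical score, keeping squared distance as the cost.

| Score | $-1.2$ | $0$ | $1.2$ |
|---|---|---|---|
| White | 3 | 15 | 3 |
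| Black | 2 | 10 | 2 |

Five categorizations are optimal, each with cost $14.4$.[^2] One sorts by race. The other four separate low from high scorers, and send the middle scorers of each race to either side. Suppose that the black middle scorers join the low scorers and the white middle scorers join the high scorers. The average predicted score is then $-0.3$ for blacks and $0.2$ for whites, a gap of exactly $1/2$.

This example relies on a tie and on a trait that is not binary. We shall see that both features can be removed, and that no larger gap is possible.

# 3 A Model of False Stereotypes

**Populations**

A *population* is a finite set of objects, each with a type $\theta=(X,Y)\in\{0,1\}\times\{0,1\}^m$. We call $X$ race and the coordinates of $Y$ traits. Expectations refer to an object drawn uniformly at random. The minority, $X=1$, has share $p$, a rational number in $(0,1/2)$, and we write $q=1-p$. The *groups are identical* if $X$ and $Y$ are independent. The traits may depend on one another in any way.

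**Categorizations**

A *categorization* assigns each object a category $C\in\{1,\dots,n\}$. The prediction for an object is the *prototype* of its category, $(\hat X,\hat Y)=E[\theta\mid C]$. The *loss* is
$$L(C)=\rho\,E(X-\hat X)^2+E\|Y-\hat Y\|^2,$$
where $\|\cdot\|$ is the Euclidean norm and $\rho>0$ is the weight on race. A categorization is *optimal* if it minimizes $L$.

The mean absolute deviation of a binary variable is twice its variance. Hence for $\rho=1$ these are exactly the optimal categorizations of Fryer and Jackson, who use the city-block distance. Other values of $\rho$ correspond to their expected utility formulation, with $\rho$ the expected stake on predicting race relative to the stake on each trait.

**Stereotypes and Segregation**

The *stereotype* and the *segregation* of a categorization are
$$G=E[\hat Y\mid X=0]-E[\hat Y\mid X=1],\qquad s=E[\hat X\mid X=1]-E[\hat X\mid X=0].$$
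If wages are $b\cdot\hat Y$, the average wage gap is $b\cdot G$. By iterated expectations,
$$pq\,s=\operatorname{Var}(\hat X),\qquad pq\,G=-\operatorname{Cov}(X,\hat Y)=-\operatorname{Cov}(\hat X,\hat Y).\tag{1}$$
Thus $s$ is the correlation ratio used to measure residential segregation (Massey and Denton, 1988), with categories in place of neighborhoods. It is $0$ when all categories have the same racial mix, and $1$ when none is mixed.

**The Value of Noticing Race**

A categorization is *blind* if it depends only on $Y$. Let $L_0$ be the least loss of a blind categorization with $n$ categories, and put
$$v=\frac{L_0-L(C)}{pq}.$$
Every optimal categorization has $v\ge0$.

# 4 A Stereotype Theorem

**Theorem 1** *If the groups are identical, every categorization satisfies*
$$\|G\|^2\le(1-s)(\rho s-v)\qquad\text{and}\qquad |G_k|\le 1-s\ \text{ for each trait }k.$$
*In particular, if it is optimal, or merely no worse than the best blind categorization, then*
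$$\|G\|\le\sqrt{\rho\,s(1-s)}\le\tfrac12\sqrt\rho.\tag{2}$$

**Proof.** In the Appendix. ■

A stereotype requires that the minority and majority members of some categories differ in their average traits, and such differences add to the loss. Because the groups are identical, the decision maker could avoid this cost by sorting everyone as she now sorts one of the groups. She would give up only her information about race. The value of that information is therefore a budget that all her stereotypes must share. For instance, at most $\rho/(4\delta^2)$ traits can carry a gap of $\delta$ or more.

When $\rho=1$ the bound has a simple geometry. The true difference between the average minority and majority types is $(1,0)$, and the perceived difference is $(s,-G)$. Inequality (2) places the perceived difference in the ball that has the true difference as a diameter.

With two categories, the budget is almost never used. Let $\Lambda$ be the largest value of $E\|\hat Y-EY\|^2$ among blind categorizations with two categories.

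**Proposition 1** *Let the groups be identical and $n=2$. Then either sorting by race or some blind categorization is optimal. If $\Lambda\ne\rho pq$, every optimal categorization has $G=0$.*

**Proof.** In the Appendix. ■

One more category is enough to reverse this conclusion.

**Theorem 2** *Fix $\rho>0$, a rational $p\in(0,1/2)$, and $n\ge3$. Let $\sigma\in(0,1)$, $\frac1{n-1}<\lambda\le1$, and $\varepsilon>0$. There is a population with identical groups and minority share $p$ in which every optimal categorization with $n$ categories has $(s,\|G\|)$ within $\varepsilon$ of*
$$\lambda\left(\sigma,\sqrt{\rho\,\sigma(1-\sigma)}\right).$$

**Proof.** In the Appendix. ■

The case $\lambda=1$ shows that (2) is sharp. The construction starts from the tie in Example 2 and gives each further category to a distant type. It then adds a rare type, placed so that its members stay in a distant category under four of the five tied categorizations. Under the fifth, the discriminatory one, its minority members find a better fit, and this breaks the tie.

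Every point strictly between the horizontal axis and the curve in (2) is a multiple $\lambda<1$ of a point on the curve. Letting $n$ grow, we find that (2) is the only restriction on $s$ and $\|G\|$.

**Corollary 1** *Fix $\rho$ and $p$. As $n$ and the population vary, with identical groups, the pairs $(s,\|G\|)$ of optimal categorizations form a dense subset of $\{(s,g):g\ge0,\ g^2\le\rho s(1-s)\}$.*

# 5 Stereotypes and Small Minority Groups

The stereotype in Theorem 2 is spread over many traits, like a bias in a test score made up of many items. When the minority is small, it can fall on one trait, up to the two limits in Theorem 1. Call an object *skilled* if $Y_1=1$.

**Theorem 3** *Fix $\rho>0$ and $\varepsilon>0$. Let $\sigma\in(0,1)$ and*
$$0<g\le\min\left\{1-\sigma,\ \sqrt{\rho\,\sigma(1-\sigma)}\right\}.$$
*For every sufficiently small rational $p$ there are a number $n$ and a population with identical groups and minority share $p$ such that*

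- *a fraction at least $1-\varepsilon$ of each group is skilled; and*
- *every optimal categorization with $n$ categories has $(s,G_1)$ within $\varepsilon$ of $(\sigma,g)$.*

**Proof.** In the Appendix. ■

In the population we construct, everyone has a neighborhood and almost everyone has an occupation. Unskilled people are found only among the few with no occupation. The decision maker has one category for each occupation and one for each neighborhood, and occupation is slightly the more informative of the two. She files majority workers by occupation, which leaves the neighborhood categories nearly empty. She can then keep track of race cheaply by filing minority workers by neighborhood, where they are averaged with the unskilled.

The two limits on $g$ cross at $\sigma=1/(1+\rho)$. Maximizing the smaller of them gives the following.

**Corollary 2** *Over all populations with identical groups, all minority shares, all $n$, and all optimal categorizations, the supremum of the gap in a single trait is*
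$$\frac{\sqrt\rho}{2}\quad\text{if }\rho\le1,\qquad\qquad\frac{\rho}{1+\rho}\quad\text{if }\rho\ge1.$$

Predictions are correct on average in the whole population, so the minority's average predicted skill is $EY_1-qG_1$. With equal weights, a minority that is almost entirely skilled can thus be judged about half skilled. As the weight on race grows, it can be judged almost entirely unskilled.

# 6 Some Further Remarks

**The Cost of Blindness**

For $s<1$, Theorem 1 and the inequality of arithmetic and geometric means give
$$v\le\rho s-\frac{\|G\|^2}{1-s}\le\rho-2\sqrt\rho\,\|G\|.$$
As a stereotype approaches its largest size, the value of noticing race falls to zero. In these cases, requiring a blind categorization removes the whole gap at almost no cost to the decision maker.

**Self-Confirming Categories**

It is not enough for (2) that each object belong to its nearest prototype. In the discriminatory categorization of Example 2, change the low and high scores to $-3\tau$ and $4\tau$. The prototypes have scores $-\tau$ and $\tau$, so race alone decides which is nearer to a middle scorer. For large $\tau$ everyone is strictly nearest to his own prototype, yet $G=10\tau/7$ is unbounded.

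**Direction and Robustness**

In Theorem 3 the minority is overly associated with a rare characteristic, as in Hamilton and Gifford's experiment. In Example 1 it is denied a rare characteristic. The model therefore does not fix the direction of the error.

By the continuity argument in Lemma 2 below, the gaps in Theorems 2 and 3 survive small changes in the distribution of types. In particular, they persist when the minority is slightly more skilled than the majority.

**Open Cases**

Our results describe worst cases, and the constructions use many mutually dependent traits. We have not determined the largest gap when the traits are mutually independent. Nor have we determined the largest gap in a single trait when $p$ or $n\geq 3$ is held fixed.

# 7 Appendix: Proofs

We work in a wider setting and then return to binary traits. A *numerical population* is a finitely supported distribution of $(X,Y)$ on $\{0,1\}\times\mathbb R^m$ with $X$ and $Y$ independent. A categorization may now assign each type a lottery over categories.

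The quantities $L$, $s$ and $G$ are jointly continuous in these lotteries and in the probabilities of the types. Indeed, by (1) they depend on the categorization only through terms
$$E[\theta_i1_{C=j}]\,E[\theta_k1_{C=j}]\,/\Pr(C=j),$$
which tend to zero as a category empties.

For a list of points $c=(c_1,\dots,c_n)$, let $F(c)$ be the expected squared distance from $\theta$ to the nearest $c_j$, with weight $\rho$ on race. The first lemma is standard (Graf and Luschgy, 2000; compare Lemma 1 of Fryer and Jackson). It applies equally to the categorization of $Y$ alone.

**Lemma 1** *The least loss equals $\min F$ and is attained without lotteries. If at least $n$ types occur, the minimizers of $F$ are exactly the lists of prototypes of optimal categorizations. Each such categorization then has $n$ distinct prototypes and assigns every type wholly to its unique nearest prototype.*

**Proof of Lemma 1:** The loss of a categorization is at least the value of $F$ at its prototypes, with equality only if types go to nearest prototypes. Conversely, assigning types to nearest entries of $c$ gives a loss of at most $F(c)$, with equality only if each entry used is the mean of its category. So the two minima agree.

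Suppose at least $n$ types occur. If an optimum had fewer than $n$ distinct prototypes, some type would differ from all of them, and adding it to the list would lower $F$. Hence all $n$ categories are used, and the minimizers correspond as claimed.

Finally, suppose a type with positive mass in category $i$ were equally close to another prototype $c_j$. It cannot equal $c_j$, since $c_i\ne c_j$. Moving its mass to category $j$ preserves the total squared distance to the old prototypes but shifts the mean of that category. Recomputing the means then lowers the loss, a contradiction. ∎

In particular, a categorization that is optimal in the sense of Section 3 remains optimal when lotteries are allowed.

**Lemma 2** *Fix a numerical population with rational $p$, a number $n$, and $\varepsilon>0$. There is a population with binary traits, identical groups and the same $p$, each of whose optimal categorizations has $(s,\|G\|)$ within $\varepsilon$ of that of some optimal categorization of the numerical population. If the first numerical trait is binary, then $G_1$ and the mean of the first trait can also be matched within $\varepsilon$.*

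**Proof of Lemma 2:** Call the numerical traits $Z$. Keep the binary ones, and translate the others into an interval $[0,M]$. For $K\ge M^2$, replace each non-binary $Z_l$ by $K$ binary traits, each equal to $1$ with probability $Z_l/\sqrt K$, all independent given $(X,Z)$. The resulting vector $Y$ is independent of $X$, and
$$Y=JZ+\eta,$$
where $J$ is a linear isometry and $E[\eta\mid X,Z]=0$. The covariance matrix of $\eta$ is diagonal, with entries at most $M/\sqrt K$.

Let $C$ be any random variable with $n$ values, jointly distributed with $(X,Z,Y)$. It defines a categorization of both populations, and every categorization of either arises in this way. The vector $\hat\eta=E[\eta\mid C]$ takes its values in a subspace of dimension at most $n$. If $\Pi$ is the orthogonal projection onto that subspace, then $\hat\eta=E[\Pi\eta\mid C]$, so
$$E\|\hat\eta\|^2\le E\|\Pi\eta\|^2\le nM/\sqrt K.$$
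Now $\hat Y=J\hat Z+\hat\eta$ and $E\|Y-\hat Y\|^2=E\|Z\|^2+E\|\eta\|^2-E\|\hat Y\|^2$. Hence, uniformly in $C$,
$$L_Y=L_Z+E\|\eta\|^2+O(K^{-1/4}),\qquad G_Y=JG_Z+O(K^{-1/4}),\qquad s_Y=s_Z.$$
An optimum for $Y$ is therefore within $O(K^{-1/4})$ of the least loss for $Z$. The categorizations of the numerical population form a compact set that does not depend on $K$. So for large $K$, every optimum for $Y$ induces a categorization close to an optimum for $Z$, and the stated quantities are matched.

Fix such a $K$. By the maximum theorem, the set of optimal categorizations is upper hemicontinuous in the distribution of types. We may therefore replace the distribution of $Y$ by a nearby one with rational probabilities, keeping $X$ independent. The result is the distribution of a finite set of objects. ∎

**Proof of Theorem 1:** Let $D=\min_c E\min_j\|Y-c_j\|^2$, where $c$ ranges over lists of $n$ points of $\mathbb R^m$. A blind categorization has $\hat X\equiv p$, so $L_0=\rho pq+D$. For a given categorization put
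$$R=X-\hat X,\qquad W=E[Y\mid C,X]-\hat Y.$$
By (1), $ER^2=pq(1-s)$.

Conditional on $X=x$, the vector $E[Y\mid C,X]$ takes at most $n$ values, while $Y$ has its unconditional distribution. Thus $E\|Y-E[Y\mid C,X]\|^2\ge D$. By orthogonality,
$$L(C)\ge\rho pq(1-s)+D+E\|W\|^2,$$
which is to say
$$E\|W\|^2\le pq(\rho s-v).\tag{3}$$

Next, $\operatorname{Cov}(X,Y)=0$, the residual $Y-\hat Y$ is orthogonal to functions of $C$, and $R$ is a function of $(C,X)$. Using these facts in turn,
$$pq\,G=E[X(Y-\hat Y)]=E[R(Y-\hat Y)]=E[RW].\tag{4}$$
The Cauchy-Schwarz inequality and (3) give $\|G\|^2\le(1-s)(\rho s-v)$.

In an unmixed category, $R$ and $W$ vanish. In a mixed one, $W=Rd$, where
$$d=E[Y\mid C,X=1]-E[Y\mid C,X=0]\in[-1,1]^m.$$
So (4) also gives $pq|G_k|\le ER^2=pq(1-s)$. ∎

**Proof of Proposition 1:** The argument resembles the tensorization of maximal correlation (Witsenhausen, 1975), and it is valid for numerical populations. An optimum uses both categories. For a categorization that does so, let
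$$\phi_x(y)=\Pr(C=1\mid X=x,Y=y),\qquad \alpha_x=E\phi_x(Y),\qquad b_x=E[\phi_x(Y)(Y-EY)].$$
Put $\alpha=q\alpha_0+p\alpha_1$ and $b=qb_0+pb_1$. Then
$$s=\frac{pq(\alpha_1-\alpha_0)^2}{\alpha(1-\alpha)},\qquad G=\frac{(\alpha_0-\alpha_1)\,b}{\alpha(1-\alpha)},\qquad E\|\hat Y-EY\|^2=\frac{\|b\|^2}{\alpha(1-\alpha)}.\tag{5}$$
Applying $\phi_x$ to both races gives a blind categorization, so $\|b_x\|^2\le\Lambda\alpha_x(1-\alpha_x)$. Hence
$$\|b\|^2\le q\|b_0\|^2+p\|b_1\|^2\le\Lambda\left[q\alpha_0(1-\alpha_0)+p\alpha_1(1-\alpha_1)\right]=\Lambda\,\alpha(1-\alpha)(1-s).\tag{6}$$
Relative to a single category, the categorization therefore reduces the loss by at most
$$s\,\rho pq+(1-s)\Lambda.$$
Sorting by race reduces it by $\rho pq$, and the best blind categorization reduces it by $\Lambda$. So one of these is optimal. If the two numbers differ, every optimum has $s\in\{0,1\}$, and $G=0$ by (2). ∎

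**Proof of Theorem 2:** By Lemma 2 it suffices to construct a numerical population. We may take $\rho=1$, since multiplying all traits by $\sqrt\rho$ then gives the general case. We may also take $\lambda<1$, since $\lambda=1$ follows by approximation. We leave masses unnormalized, and divide every mass between minority and majority in the ratio $p:q$.

*Step 1: A five-way tie.* By continuity, choose $u\in(0,1/2)$ such that, with $f=1-2u$,
$$\sigma=\frac{pqf^2}{u(1-u)+pqf^2}.$$
Let $a=\sqrt{pq(1-u)/u}$. The *core* has one trait, which takes the values $-a,0,a$ with masses $u,f,u$.

By Lemma 1, the best blind divisions of the core into two categories are those that isolate $-a$ or $a$. Thus $\Lambda=ua^2/(1-u)=pq$. A categorization of the core with two categories is therefore optimal exactly when equality holds throughout (6). That is, $b_0=b_1$ and $b_x^2=\Lambda\alpha_x(1-\alpha_x)$ for both $x$.

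If $b=0$, this is sorting by race. Otherwise label the categories so that $b<0$. Each $\phi_x$ is then the indicator of $\{-a\}$ or of $\{-a,0\}$, and both choices give $b_x=-ua$. So there are exactly five optima.

Let $C^*$ be the one in which $\phi_0$ indicates $\{-a\}$ and $\phi_1$ indicates $\{-a,0\}$. It has $\alpha_1-\alpha_0=f$ and $\alpha(1-\alpha)=u(1-u)+pqf^2$. By (5), it has $s=\sigma$ and $G=\sqrt{\sigma(1-\sigma)}$.

*Step 2: A score that singles out $C^*$.* All prototypes of the five optima lie in the quadrilateral $Q$ with vertices $(0,0)$, $(p,a)$, $(1,0)$ and $(p,-a)$. The first prototype $P^*$ of $C^*$ lies strictly inside the edge from $(p,-a)$ to $(1,0)$. It belongs to none of the other four optima, since none of them has a prototype with negative trait and minority share above $p$.

The outward normal to that edge has direction $(a,-q)$. The normal ray from $P^*$ therefore passes through some point $(1,z)$, and $P^*$ is the unique point of $Q$ nearest to it. For $x\in\{0,1\}$ define
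$$h_x(\xi,y)=(x-\xi)^2+(z-y)^2-(x-p)^2.$$
Then $h_1$ is uniquely minimized over $Q$ at $P^*$. We claim that $h_0>h_1(P^*)$ throughout $Q$.

The points of $Q$ are $(p+\tau q,y)$ and $(p-\tau p,y)$ with $\tau\in[0,1]$ and $|y|\le a(1-\tau)$. At these points,
$$\begin{aligned}
h_1(p+\tau q,y)&=(z-y)^2-q^2(2\tau-\tau^2),\\
h_0(p-\tau p,y)&=(z-y)^2-p^2(2\tau-\tau^2),\\
h_0(p+\tau q,y)&\ge(z-y)^2.
\end{aligned}$$
If $\tau>0$, the last two values strictly exceed the first, because $p<q$. If $\tau=0$, then $h_0(p,y)=h_1(p,y)>h_1(P^*)$. This proves the claim.

There are finitely many prototypes, so we can fix $t>h_1(P^*)$ such that $h_0>t$ and $h_1>t$ at every prototype of the other four optima.

*Step 3: The remaining categories.* Add a second trait, equal to zero on the core. Define $\mu\in(0,1)$ by $1+(n-2)\mu=1/\lambda$. For $j=1,\dots,n-2$, add a *site* of mass $\mu$ with traits $(0,jR)$.

By Lemma 1, an optimum does not split types. For large $R$, it therefore never combines types with different values of the second trait. The core and the sites need one category each, which leaves one to spare. The spare category saves $pq$ in the core and only $\mu pq$ at a site. So there are again five optima, each consisting of an optimum of the core and one category for each site.

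Predictions at the sites do not depend on race. Hence the extension of $C^*$ has
$$(s,\|G\|)=\lambda\left(\sigma,\sqrt{\sigma(1-\sigma)}\right).$$
Let $c^*$ be its list of prototypes, and let $F$ refer to this population.

*Step 4: Breaking the tie.* Put $w=(R^2+z^2-t)/(2R)$, so that $z^2+(R-w)^2=w^2+t$. Take $R$ large enough that $w<R$. Add a mass $\delta$ with traits $(z,w)$. The objective becomes $F+\delta H$, where
$$H(c)=E\min_j\|(X,z,w)-c_j\|^2.$$
The site nearest to $(z,w)$ is the first, with prototype $(p,0,R)$. So at an optimum from Step 3 with core prototypes $P$ and $P'$,
$$H=pq+w^2+E\min\{t,\ h_X(P),\ h_X(P')\}.$$
By Step 2, this equals $pq+w^2+t$ at four of the optima and is strictly smaller at $c^*$.

Let $c_\delta$ minimize $F+\delta H$. Comparison with $c^*$ gives
$$H(c_\delta)\le H(c^*),\qquad F(c_\delta)\le F(c^*)+\delta H(c^*).$$
The lists $c_\delta$ are bounded, since they consist of prototypes. Any limit point as $\delta\to0$ minimizes $F$ and has $H\le H(c^*)$, so it equals $c^*$ up to order.

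Each type from Step 3 has a unique nearest entry of $c^*$. Hence for small $\delta$, every optimal categorization sorts those types exactly as the extension of $C^*$ does. Its $(s,\|G\|)$ tends to the required value as $\delta\to0$. ∎

**Proof of Theorem 3:** Again a numerical population suffices. Two devices are borrowed. We represent the edges of a graph by sums of orthogonal vectors, as Awasthi et al. (2015) do in studying the hardness of clustering. We bound the loss by putting prices on objects, as in the Lagrangian method for facility location (Cornuéjols, Fisher and Nemhauser, 1977).

*Step 1: The population.* Lowering $g$ slightly if necessary, assume that $g^2<\rho\sigma(1-\sigma)$. Put
$$\Delta=\frac{g}{1-\sigma}\in(0,1],\qquad \kappa=\frac{1-\sigma}{\sigma}.$$
Then $(1-\sigma)(\rho+\Delta^2)<\rho$, so we can choose $c>0$ and $\beta$ with
$$c+(1-\sigma)(\rho+\Delta^2)<\beta<\rho.\tag{7}$$
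Let $\gamma=1+\rho+\rho/\kappa$, $\ell=2\gamma+5$, and $u=\kappa p$.

Take $2N$ mutually orthogonal vectors, called *labels*. They are the occupations $a_1,\dots,a_N$, of squared length $\ell+c$, and the neighborhoods $b_1,\dots,b_N$, of squared length $\ell$. An object's traits are its skill $Y_1$ and a *background* in $\mathbb R^{2N}$.

- For each pair $(i,k)$ there is a mass $1/N$ of *workers*, all skilled, with background $a_i+b_k$.
- For each $k$ there is a mass $u$ of *nonworkers*, with background $b_k$, of whom a fraction $\Delta$ are unskilled.

Race is independent of all traits, and there are $n=2N$ categories.

Write $T=1-Y_1$, and call $(X,T)$ an object's *profile*. Measure profiles by $|(x,t)|^2=\rho x^2+t^2$. Majority workers have profile $0$ and minority workers have profile $e=(1,0)$. Let $r$ be the profile of a random nonworker, with mean $\bar r=(p,\Delta)$.

*Step 2: Two auxiliary functions.* For $P\in[0,1]^2$ define
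$$B(P)=p\left(\beta-c-|P-e|^2\right)^++u\,E\left(\gamma-|P-r|^2\right).$$
This is the larger of two strictly concave quadratics, obtained by keeping or dropping the first term without its positive part. Keeping that term changes the maximum by
$$p\left[\beta-c-(1-\sigma)|e-\bar r|^2\right],$$
which is positive by (7). So $B$ has the unique maximizer
$$P^*=\frac{pe+u\bar r}{p+u}=\left(\sigma(1+u),\ g\right).$$

Let $M=B(P^*)$ and $\alpha=M/q$. Since $\gamma-|P-r|^2\ge\rho/\kappa$, we have $\rho p\le M\le(\beta+\kappa\gamma)p$. Fix $p$ small enough that $\alpha\le c$ and $\beta<\rho q$, and define
$$A(P)=q\left(\alpha-|P|^2\right)^++p\left(\beta-|P-e|^2\right)^+.$$
Keeping only the first term gives the maximum $M$, at $P=0$. Keeping only the second gives $p\beta<M$. Keeping both gives $M+p\beta-\rho pq<M$. Consequently the continuous function $\Phi=\max\{A,B\}$ has maximum $M$, attained exactly at $0$ and $P^*$.

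*Step 3: Prices.* Give a majority worker the price $\ell+\alpha$, a minority worker the price $\ell+\beta$, and a nonworker the price $\gamma$. An object's *surplus* at a point is its price minus its squared distance from that point. Minimizing loss is the same as maximizing the total surplus of objects at their prototypes.

Consider filing majority workers by occupation and everyone else by neighborhood. Evaluated at the points $(0,a_i)$ and $(P^*,b_k)$, each category has surplus $M$, and passing to category means can only raise it. So an optimal categorization has total surplus at least $2NM$.

*Step 4: The surplus available to one category.* Let $\eta=N^{-1/3}$, with $N$ so large that $2(\ell+c)\eta\le1$. Consider any prototype $(P,w)$. Its background has the form
$$w=\sum_i\lambda_ia_i+\sum_k\mu_kb_k,$$
where each set of coefficients is nonnegative with sum at most one. By orthogonality,
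$$\|a_i+b_k-w\|^2=\|a_i-w\|^2+\ell(1-2\mu_k)=\|b_k-w\|^2+(\ell+c)(1-2\lambda_i).\tag{8}$$

*Attach* the workers of the pair $(i,k)$ to $a_i$ if $\mu_k\le\eta$, and to $b_k$ if $\mu_k>\eta\ge\lambda_i$. Attach nonworkers to their neighborhoods. At most $\eta^{-2}$ pairs remain unattached. Their total mass is at most $\eta$, and each of their members has surplus at most $\ell+\beta$.

Since $\alpha\le c<\beta<\gamma$, equation (8) shows that an object attached to a label $d$ has surplus at most $\gamma+1-\|d-w\|^2$. This can be $-1$ or more only if $\|d-w\|^2\le\gamma+2$. Distinct labels are at squared distance at least $2\ell>4(\gamma+2)$, so at most one label qualifies. Two facts follow.

(i) The objects with surplus at least $-1$ at $(P,w)$ have mass at most $1+u+\eta$.

(ii) The total positive surplus at $(P,w)$ is at most $\Phi(P)+O(\eta)$, uniformly in the prototype.

To see (ii), note that the workers attached to one label have majority mass at most $q$ and minority mass at most $p$. If the qualifying label is an occupation, the first form of (8) gives the bound $A(P)+O(\eta)$. If it is a neighborhood, the second form gives $B(P)+O(\eta)$, where majority workers contribute only $O(\eta)$ because $\alpha\le c$. Unattached objects contribute $O(\eta)$ in every case.

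*Step 5: The optimal prototypes.* Take an optimal categorization, and let $P_j$ be the profiles of its prototypes. Let $m_-$ be the mass of objects whose surplus at their own prototype is below $-1$. Step 3 and (ii) give
$$\sum_j\left(M-\Phi(P_j)\right)+m_-\le O(N\eta)=o(N).$$
Let $U$ be any open set containing $0$ and $P^*$. By Step 2, only $o(N)$ of the $P_j$ lie outside $U$. By (i) and the bound on $m_-$, their categories have total mass $o(N)$, out of a population of mass $N(1+u)$.

Thus, along any sequence of optimal categorizations with $N\to\infty$, the distribution of $(\hat X,\hat T)$ concentrates on $\{0,P^*\}$. Since $E\hat X=p$, the weight on $P^*$ tends to $p/(\sigma(1+u))$. By (1),
$$s\to\frac{\sigma(1+u)-p}{q},\qquad G_1=\frac{\operatorname{Cov}(\hat X,\hat T)}{pq}\to\frac{g-ET}{q},$$
where $ET=u\Delta/(1+u)$ is the unskilled share of each group.

As $p\to0$, these two limits tend to $\sigma$ and $g$, and $ET$ tends to zero. Choosing $p$ small, then $N$ large, and then applying Lemma 2 completes the proof. ∎

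[^1]: Descriptions and numbered results refer to the November 2004 version of their paper. The example and the result on minorities are its Example 1 and Corollary 1.

[^2]: This is Step 1 of the proof of Theorem 2, with $p=2/5$ and $u=1/7$.
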